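# Which Signals Can an Incoherent Dictionary Annihilate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every non-zero kernel vector $\mathbf x$ of a dictionary with coherence $\mu$ has density $\delta(\mathbf x)=\|\mathbf x\|_1/\|\mathbf x\|_\infty\ge 1+1/\mu$. We solve the converse problem. We give an explicit function $\kappa$ of the sorted magnitudes such that $\mathbf x$ lies in the kernel of some dictionary with coherence at most $\mu$ if and only if $\kappa(\mathbf x)\ge1+1/\mu$. The $\delta$-density condition turns out to be inexact, but it loses at most a factor of $(1+\sqrt2)/2$, and this constant is sharp. We then determine, for every $s$-sparse signal, the exact coherence below which it is guaranteed to be the unique sparsest representation. For rapidly decaying signals, the classical condition $1+1/\mu>2s$ becomes $1+1/\mu>s+\gamma+O(1/s)$, where $\gamma$ is the largest squared $\ell_2/\ell_\infty$ ratio among the tails of the signal.

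## I. Introduction

We consider dictionaries $\mathbf A\in\mathbb C^{M\times N}$, i.e., matrices with unit-norm columns $\mathbf a_i$. For $0<\mu\le1$, we call $\mathbf A$ a *$\mu$-dictionary* if $|\mathbf a_i^H\mathbf a_j|\le\mu$ for all $i\ne j$. We call a non-zero signal $\mathbf x\in\mathbb C^N$ *$\mu$-realizable* if $\mathbf A\mathbf x=\mathbf 0$ for some $\mu$-dictionary, with any number of rows. We ask which signals are $\mu$-realizable. Geometrically, we ask for the possible side lengths of a closed polygon whose sides are pairwise nearly orthogonal.

### A. Contributions and Outline

Studer [1] compared the three density measures
$$
\gamma(\mathbf x)=\frac{\|\mathbf x\|_2^2}{\|\mathbf x\|_\infty^2}\ \le\ \delta(\mathbf x)=\frac{\|\mathbf x\|_1}{\|\mathbf x\|_\infty}\ \le\ \sigma(\mathbf x)=\frac{\|\mathbf x\|_1^2}{\|\mathbf x\|_2^2}.
$$
He showed that $\mu$-realizable signals satisfy $\delta(\mathbf x)\ge1+1/\mu$ and that $\gamma$ obeys no such bound. Hence, $\delta$ yields the strongest kernel result of the three. The next definition gives the measure that yields the strongest possible kernel result.

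**Definition 1 ($\kappa$-Density).** Let $\mathbf x\neq\mathbf 0$ have non-zero magnitudes $|x_1|\ge\dots\ge|x_n|>0$. Its $\kappa$-density is
$$
\kappa(\mathbf x)=\min_{\mathcal S,\mathcal T}\ \frac{\|\mathbf x\|_1\big(\|\mathbf x_{\mathcal S}\|_1+\|\mathbf x_{\mathcal T}\|_1\big)-2\|\mathbf x_{\mathcal S}\|_1\|\mathbf x_{\mathcal T}\|_1-2\|\mathbf x_{\mathcal T}\|_2^2}{\|\mathbf x_{\mathcal S}\|_2^2-\|\mathbf x_{\mathcal T}\|_2^2}.\tag{1}
$$
The minimum runs over all heads $\mathcal S=\{1,\dots,k\}$ and tails $\mathcal T=\{m+1,\dots,n\}$ with $1\le k\le m\le n$ for which the denominator is positive. The tail may be empty.

In Section II, we compare $\kappa$ with $\delta$ and find the sharp constant between them. In Section III, we show that $\mathbf x$ is $\mu$-realizable if and only if $\kappa(\mathbf x)\ge1+1/\mu$. To our knowledge, only the case $\mu=1$ was known; see Section III-D.

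In Section IV, we turn to uniqueness. As observed in [1], the standard uniqueness argument does not carry over to the $\delta$-density, which has no triangle inequality. We obtain a condition that is necessary and sufficient for every magnitude profile. For decaying signals, this condition is governed by $\gamma$, the measure that is too small to give a kernel result. Section V concludes, and the appendices contain the proofs.

### B. Notation

Vectors and matrices are set in boldface. We write $\mathbf x_{\mathcal S}$ for the restriction of $\mathbf x$ to the index set $\mathcal S$, $|\mathbf x|$ for the vector of magnitudes, and $\|\mathbf x\|_0$ for the number of non-zero entries. The all-ones vector of length $r$ is $\mathbf 1_r$, and $[\mathbf x;\mathbf z]$ is the concatenation of $\mathbf x$ and $\mathbf z$. Throughout, the parameters $\mu\in(0,1]$ and $D\geq 2$ are linked by
$$
D=1+1/\mu .
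$$

Realizability is unaffected by rescaling a signal, permuting its entries, or changing their phases. It is also unaffected by deleting or appending zero entries, since new columns can be placed in new orthogonal directions.

## II. Properties of the $\kappa$-Density

After sorting, (1) can be evaluated with $O(n^2)$ arithmetic operations. Two of its terms are familiar. With $\mathcal T=\varnothing$, the head $\mathcal S=\{1\}$ gives $\delta(\mathbf x)$ and the head $\mathcal S=\{1,\dots,n\}$ gives $\sigma(\mathbf x)$. In particular, $\kappa(\mathbf x)\le\delta(\mathbf x)$.

It will be useful to clear the denominator in (1) and to admit unsorted sets. For disjoint index sets $\mathcal S$ and $\mathcal T$, put $\ell=\|\mathbf x\|_1$, $p=\|\mathbf x_{\mathcal S}\|_1$, $q=\|\mathbf x_{\mathcal T}\|_1$, and
$$
\Phi_D(\mathcal S,\mathcal T)=D\|\mathbf x_{\mathcal S}\|_2^2-(D-2)\|\mathbf x_{\mathcal T}\|_2^2-\ell(p+q)+2pq.\tag{2}
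$$
The following lemma is proved in Appendix A-A.

**Lemma 1 (Heads and Tails Suffice).** *Let $\mathbf x\ne\mathbf 0$ and $D\ge2$. Then $\kappa(\mathbf x)\ge D$ if and only if $\Phi_D(\mathcal S,\mathcal T)\le0$ for all disjoint index sets $\mathcal S$ and $\mathcal T$.*

By the triangle inequality, no dictionary annihilates a non-zero signal with $\delta(\mathbf x)<2$. For all other signals, $\kappa$ and $\delta$ are close; the proof is in Appendix A-B.

**Theorem 2 ($\kappa$-Density vs. $\delta$-Density).** *If $\delta(\mathbf x)\ge2$, then $\kappa(\mathbf x)\ge2$ and*
$$
2(\sqrt2-1)\,\delta(\mathbf x)\le\kappa(\mathbf x)\le\delta(\mathbf x).\tag{3}
$$
*If $\delta(\mathbf x)\ge2\gamma(\mathbf x)$, then $\kappa(\mathbf x)=\delta(\mathbf x)$. The constant $2(\sqrt2-1)\approx0.828$ cannot be increased, and the factor $2$ in front of $\gamma(\mathbf x)$ cannot be decreased.*

The lower bound in (3) is approached by $k$ unit spikes followed by a long uniform tail of total mass $(\sqrt2-1)k$.

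The two measures already differ for three entries. The signal $[2,2,1]^T$ has $\delta=5/2$ and $\kappa=15/7$. The $\delta$-density condition therefore allows any coherence $\mu\ge2/3$, whereas $\kappa\ge1+1/\mu$ requires $\mu\ge7/8$. The latter value is the cosine of the smallest angle of a triangle with side lengths $2,2,1$.

The head and the tail in (1) need not be complementary. For $[4,4,4,4,4,3,3,3,1]^T$, the minimum $\kappa=588/79$ is attained only when $\mathcal S$ consists of the first five indices and $\mathcal T$ of the last one.

## III. Exact Kernel Result

### A. Characterization of Kernel Vectors

We now state our main result; the proof is in Appendix B-A.

**Theorem 3 (Exact Kernel Result).** *For a non-zero signal $\mathbf x\in\mathbb C^N$ and $0<\mu\le1$, the following are equivalent:*

1. *$\mathbf x$ is $\mu$-realizable.*
2. *There is a real symmetric matrix $\mathbf W$ with zero diagonal and entries in $[-\mu,\mu]$ such that $\mathbf W|\mathbf x|=|\mathbf x|$.*
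3. *$\kappa(\mathbf x)\ge1+1/\mu$.*

*When these conditions hold and $\mathbf x$ is real, the dictionary can be chosen real. When they hold, $\mu<1$, and $\mathbf x$ has no zero entries, the dictionary can be chosen to have $N-1$ rows and kernel equal to the span of $\mathbf x$.*

Thus, for $\delta(\mathbf x)\ge2$, the least coherence of a dictionary that annihilates $\mathbf x$ is
$$
\frac{1}{\kappa(\mathbf x)-1}.
$$

The central step is that condition 2 implies condition 1. A Gram matrix must be positive semidefinite, and condition 2 makes no such demand on $\mathbf I-\mathbf W$. We show that the admissible $\mathbf W$ of least weighted Frobenius norm automatically makes $\mathbf I-\mathbf W$ positive semidefinite. An optimal dictionary can therefore be obtained from one convex quadratic program and one matrix factorization.

### B. How Good Is the $\delta$-Density?

Theorems 2 and 3 extend the comparison in [1] from three density measures to all of them; see Appendix B-B.

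**Corollary 4 (Converse to the $\delta$-Density Kernel Result).** *Every signal with*
$$
\delta(\mathbf x)\ge\frac{1+\sqrt2}{2}\Big(1+\frac1\mu\Big)\tag{4}
$$
*is $\mu$-realizable, and no smaller absolute constant has this property. Furthermore, let $d$ be any function such that, for every $\mu\in(0,1]$, no signal with $d(\mathbf x)<1+1/\mu$ is $\mu$-realizable. Then $d(\mathbf x)\ge\kappa(\mathbf x)\ge2(\sqrt2-1)\delta(\mathbf x)$ whenever $\delta(\mathbf x)\ge2$.*

### C. Further Properties of Kernel Vectors

Section IV relies on two operations that preserve realizability: spreading the energy of a signal, and appending an entry that does not raise its peak. The proof is in Appendix B-C.

**Lemma 5 (Spreading and Appending).** *Let $\mathbf v$ be $\mu$-realizable.*

*(a) If $(|w_i|^2)_i$ is a convex combination of permutations of $(|v_i|^2)_i$, then $\mathbf w$ is $\mu$-realizable.*

*(b) If $w$ is a scalar with $|w|\le\|\mathbf v\|_\infty$, then $[\mathbf v;w]$ is $\mu$-realizable.*

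The dictionaries in Theorem 3 are barely overcomplete. A small increase in coherence makes the number of rows logarithmic in $N$, as we show in Appendix B-D.

**Proposition 6 (Dictionaries with Few Rows).** *Let $\mathbf x\in\mathbb C^N$ be $\mu$-realizable with $\mu\le1/2$, and let $0<\varepsilon\le1/2$. Then $\mathbf x$ lies in the kernel of a $(\mu+\varepsilon)$-dictionary with at most $C\varepsilon^{-2}\log N$ rows, where $C$ is an absolute constant.*

### D. Related Results

The necessary condition $\delta(\mathbf x)\ge1+1/\mu$ of [1] refines the classical bound $\|\mathbf x\|_0\ge1+1/\mu$ of [2], [3]. The construction in [1] attains it with one spike and a uniform tail.

For $\mu=1$, the coherence constraint is void, and one asks for the kernel vectors of correlation matrices. These are exactly the signals with $\delta(\mathbf x)\ge2$. This result goes back to Ledermann and to Delorme and Poljak [4]; see [5, Thm. 3.4] for its history. Koike, Lin, and Wang [6, Thm. 2] treat a sign constraint in place of a size constraint. In our notation, they show that a positive vector lies in the kernel of a correlation matrix with non-positive off-diagonal entries if and only if $\gamma(\mathbf x)\ge2$.

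Our proof adapts two ideas from graph theory. The inequalities $\Phi_D\le0$ are a signed, vertex-weighted analogue of the description of the polytope of degree sequences by pairs of disjoint sets [7], [8]. The positivity argument is modeled on Merris's theorem that the Laplacian spectrum of a threshold graph is determined by its degrees [9]. The appendices prove the versions that we need.

## IV. Uniqueness of Sparse Representations

We next use Theorem 3 to decide when a given signal can be confused with a sparse one.

### A. The Exact Uniqueness Threshold

**Definition 2 (Identifiability).** Let $r\ge1$ be an integer. A non-zero signal $\mathbf x$ is *$(\mu,r)$-identifiable* if, after padding $\mathbf x$ with any number of zeros, there is no $\mu$-dictionary $\mathbf A$ and no $\mathbf x'\ne\mathbf x$ with $\|\mathbf x'\|_0\le r$ and $\mathbf A\mathbf x'=\mathbf A\mathbf x$.

Let $s=\|\mathbf x\|_0$. For $r=s$, the definition says that $\mathbf x$ is the unique sparsest representation of $\mathbf A\mathbf x$ in every $\mu$-dictionary. Smaller values of $r$ are also allowed, so $\mathbf x$ itself need not be sparse.

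Let $\mathbf x^{(k)}$ be the vector of the $s-k$ smallest non-zero magnitudes of $\mathbf x$. All maxima over $k$ below run over $0\le k\le\min\{r,s-1\}$. Define
$$
\theta_r(\mathbf x)=\max_k\ \sup_{h\ge0}\ \kappa\big([\mathbf x^{(k)};h\mathbf 1_r]\big).\tag{5}
$$
The next theorem, proved in Appendix C-B, reduces the search over all dictionaries and all competing signals to the two scalars $k$ and $h$.

**Theorem 7 (Exact Uniqueness Threshold).** *A non-zero signal $\mathbf x$ is $(\mu,r)$-identifiable if and only if $1+1/\mu>\theta_r(\mathbf x)$.*

To estimate the threshold, we use the largest densities among the tails:
$$
\gamma_r=\max_k\gamma(\mathbf x^{(k)}),\qquad \delta_r=\max_k\delta(\mathbf x^{(k)}).
$$
The following bounds are proved in Appendix C-C.

**Theorem 8 (Density Bounds on the Threshold).** *Every non-zero signal satisfies*
$$
\max\Big\{\lfloor\gamma_r\rfloor,\ \frac{r\gamma_r}{r+\gamma_r-1}\Big\}\ \le\ \theta_r(\mathbf x)-r\ \le\ \min\Big\{\delta_r,\ \gamma_r+\frac{3\delta_r^2}{r}\Big\}.\tag{6}
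$$
*In particular, $|\theta_r(\mathbf x)-r-\gamma_r|\le3\delta_r^2/r$.*

### B. Discussion

*1) Constant-modulus signals.* If all $s$ non-zero magnitudes are equal, then $\gamma_s=\delta_s=s$, and (6) gives $\theta_s=2s$. This is the classical condition $s<\frac12(1+1/\mu)$ of [2], [3], together with its sharpness. Every other $s$-sparse signal has $\delta_s<s$. The simple sufficient condition
$$
s+\delta_s<1+1/\mu\tag{7}
$$
is then strictly weaker than the classical one.

*2) Decaying signals.* Let $|x_i|=\alpha^{i-1}$ for $i=1,\dots,s$, with $0<\alpha<1$ fixed. Then $\delta_s<1/(1-\alpha)$ and $\gamma_s=(1-\alpha^{2s})/(1-\alpha^2)$, so
$$
\theta_s(\mathbf x)=s+\frac1{1-\alpha^2}+O(1/s).
$$
For small coherence, uniqueness thus extends to almost twice the classical sparsity level. The exact constant term $1/(1-\alpha^2)$ is smaller than the term $1/(1-\alpha)$ in (7).

*3) Why the $\gamma$-density appears.* In the kernel vectors (5), the flat block of length $r$ carries most of the $\ell_1$-mass when $r$ is large and $h$ is optimal. In this regime, $\kappa$ can fall below $\delta$. The upper bound $\gamma_r+3\delta_r^2/r$ comes from taking the flat block as $\mathcal S$ and the rest as $\mathcal T$ in (2). That inequality compares energies, which brings in the $\ell_2$-norm of the tail.

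### C. Related Results

The classical uniqueness condition is sharp as a statement about all $s$-sparse signals [10]. The improvements that we know of use more information about the dictionary, such as a splitting into two parts [11] or the second-largest inner product [12], or they concern generic coefficients [13]. Theorem 7 uses only the coherence and the magnitudes, and it is exact for every signal.

Magnitude decay has been exploited for orthogonal matching pursuit (OMP) by Herzet, Drémeau, and Soussen [14], and in [1]. By [14, Cor. 1], OMP recovers an $s$-sparse real signal if $\mu<1/s$ and consecutive non-zero magnitudes have ratio greater than two. Such guarantees do not imply uniqueness. Indeed, for $s\ge2$ we have $\gamma_s>1$, so (6) gives $\theta_s>s+1$. For these signals and $s+1<1+1/\mu\le\theta_s$, OMP returns $\mathbf x$ in every real $\mu$-dictionary, although some of these dictionaries admit a second representation with at most $s$ terms.

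## V. Conclusions

We have characterized the kernel vectors of dictionaries with bounded coherence. The characterization shows that the $\delta$-density is optimal up to the sharp factor $(1+\sqrt2)/2$, and it yields the exact uniqueness threshold of every signal.

Two questions remain open. The first is the least number of rows needed to realize a given signal without the loss $\varepsilon$ in Proposition 6. The second concerns uncertainty relations. Applied to $[\mathbf x;-\mathbf z]$, Theorem 3 decides when $\mathbf A\mathbf x=\mathbf B\mathbf z$ is possible under a common bound on the coherences within and between $\mathbf A$ and $\mathbf B$. We do not know the answer for three different bounds.

## Appendix A: Properties of the $\kappa$-Density

### A. Proof of Lemma 1

Zero entries do not affect (2), so we assume $x_1\ge\dots\ge x_n>0$. For $\mathbf y\in\mathbb R^n$, define
$$
\Psi(\mathbf y)=\sum_iy_ix_i^2-\mu\sum_{i<j}x_ix_j|y_i+y_j|.\tag{8}
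$$
Suppose that $\mathbf y$ equals $1$ on $\mathcal S$, $-1$ on $\mathcal T$, and $0$ elsewhere. Then
$$
\sum_{i<j}x_ix_j|y_i+y_j|=\big(p^2-\|\mathbf x_{\mathcal S}\|_2^2\big)+\big(q^2-\|\mathbf x_{\mathcal T}\|_2^2\big)+(\ell-p-q)(p+q).
$$
Since $\mu(D-1)=1$, this gives
$$
\Psi(\mathbf y)=\mu\,\Phi_D(\mathcal S,\mathcal T).\tag{9}
$$
If $\|\mathbf x_{\mathcal S}\|_2\le\|\mathbf x_{\mathcal T}\|_2$, then (8) shows that $\Phi_D(\mathcal S,\mathcal T)\le0$. Otherwise, $\Phi_D(\mathcal S,\mathcal T)\le0$ holds exactly when the fraction in (1) is at least $D$. It therefore suffices to show that $\Psi$ has a non-increasing maximizer on $\{-1,0,1\}^n$.

Among the maximizers, choose $\mathbf y$ with the largest value of $\sum_iy_ix_i$. Suppose that $x_i>x_k$, but $y_i=a<b=y_k$. Put
$$
c=\frac{\mu}{b-a}\sum_{j\ne i,k}x_j\big(|b+y_j|-|a+y_j|\big).
$$
Lowering $y_k$ from $b$ to $a$ changes $\Psi$ by
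$$
(b-a)x_k(c-x_k)+\mu x_ix_k\big(|a+b|-2|a|\big)\ \ge\ (b-a)x_k(c-x_k-\mu x_i).
$$
This change cannot be positive, so $c\le x_k+\mu x_i\le x_k+x_i$. Exchanging $y_i$ and $y_k$ instead changes $\Psi$ by
$$
(b-a)(x_i-x_k)(x_i+x_k-c)\ge0,
$$
and it strictly increases $\sum_iy_ix_i$. This contradicts the choice of $\mathbf y$.

Hence, $x_i>x_k$ implies $y_i\ge y_k$. Permuting indices with equal magnitudes now makes $\mathbf y$ non-increasing without changing $\Psi$. ∎

### B. Proof of Theorem 2

Normalize $\|\mathbf x\|_\infty=1$, so that $\ell=\delta$ and $\|\mathbf x_{\mathcal S}\|_2^2\le\min\{p,\gamma\}$. Let $2\le D\le\delta$, and let $\mathcal S,\mathcal T$ be disjoint. If $p\le\ell/2$, then
$$
\Phi_D(\mathcal S,\mathcal T)\le(D-\ell)p-q(\ell-2p)\le0.\tag{10}
$$
If $p>\ell/2$, then $q\le\ell-p$ gives $\ell(p+q)-2pq\ge p^2+(\ell-p)^2$. By Lemma 1, we thus have $\kappa\ge D$ whenever
$$
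D\|\mathbf x_{\mathcal S}\|_2^2\le p^2+(\ell-p)^2\quad\text{for all $\mathcal S$ with }p>\ell/2.\tag{11}
$$
We verify (11) for three values of $D$.

- *$D=2$.* All magnitudes are at most $\ell/2$. By convexity, $\|\mathbf x_{\mathcal S}\|_2^2\le(\ell/2)^2+(p-\ell/2)^2$, which is half of the right-hand side of (11). Hence, $\kappa\ge2$.
- *$D=2(\sqrt2-1)\delta$.* If this value is below $2$, the previous case applies. Otherwise, (11) follows from $\|\mathbf x_{\mathcal S}\|_2^2\le p$ and
$$
p^2+(\ell-p)^2=2(\sqrt2-1)\ell p+(\ell-\sqrt2p)^2 .
$$
- *$D=\delta$, with $\delta\ge2\gamma$.* Here, $D\|\mathbf x_{\mathcal S}\|_2^2\le\delta\gamma\le\ell^2/2\le p^2+(\ell-p)^2$.

For sharpness, fix an integer $k\ge2$ and $0<t<k$, and let $\mathbf x=[\mathbf 1_k;(t/m)\mathbf 1_m]$ with $m\ge k$. Then $\delta=k+t$ and $\gamma=k+t^2/m$. Taking the two blocks as head and tail yields
$$
\kappa(\mathbf x)\le\frac{k^2+t^2-2t^2/m}{k-t^2/m}\longrightarrow k+\frac{t^2}{k}\qquad(m\to\infty).
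$$
For $t=(\sqrt2-1)k$, the limit equals $2(\sqrt2-1)\delta$. For every $t<k$, the limit is smaller than $\delta$, while $\delta/\gamma\to1+t/k$, which can be arbitrarily close to $2$. ∎

## Appendix B: Proofs of the Kernel Results

### A. Proof of Theorem 3

Conditions 1–3 are unchanged by removing phases and zero entries, so we assume that $x_1,\dots,x_n>0$. Condition 2 then asks for numbers $W_{ij}=W_{ji}\in[-\mu,\mu]$, $i\neq j$, with
$$
\sum_{j\ne i}W_{ij}x_ix_j=x_i^2,\qquad i=1,\dots,n.\tag{12}
$$

**Condition 1 implies condition 2.** Take $\mathbf W=\mathbf I-\operatorname{Re}(\mathbf A^H\mathbf A)$.

**Conditions 2 and 3 are equivalent.** As the $W_{ij}$ range over $[-\mu,\mu]$, the vector of left-hand sides of (12) ranges over a compact convex subset of $\mathbb R^n$. The support function of this set is
$$
\mathbf y\mapsto\mu\sum_{i<j}x_ix_j|y_i+y_j|.
$$
By the separation theorem, condition 2 holds if and only if $\Psi(\mathbf y)\le0$ for all $\mathbf y\in\mathbb R^n$, with $\Psi$ as in (8).

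For $\tau>0$, let $y_i^\tau=\operatorname{sign}(y_i)$ if $|y_i|>\tau$, and let $y_i^\tau=0$ otherwise. Then $y_i=\int_0^\infty y_i^\tau\,d\tau$. The map $y_i\mapsto y_i^\tau$ is odd and non-decreasing. Hence, $y_i+y_j\ge0$ implies $y_i^\tau+y_j^\tau\ge0$ for all $\tau$, and likewise with both inequalities reversed. It follows that
$$
|y_i+y_j|=\int_0^\infty|y_i^\tau+y_j^\tau|\,d\tau\qquad\text{and}\qquad\Psi(\mathbf y)=\int_0^\infty\Psi(\mathbf y^\tau)\,d\tau .
$$
It is thus enough to test $\mathbf y\in\{-1,0,1\}^n$. By (9) and Lemma 1, this test is condition 3.

**Condition 2 implies condition 1.** We proceed in three steps.

*Step 1: Choice of $\mathbf W$.* Let $\mathbf W$ minimize $\frac12\sum_{i<j}x_ix_jW_{ij}^2$ subject to (12) and $|W_{ij}|\le\mu$. The feasible set is non-empty and compact. The objective is convex and all constraints are linear, so Lagrange multipliers exist without any further constraint qualification. That is, there are $u_1,\dots,u_n\in\mathbb R$ such that $\mathbf W$ minimizes
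$$
\sum_{i<j}x_ix_j\Big(\tfrac12W_{ij}^2-(u_i+u_j)W_{ij}\Big)
$$
subject only to $|W_{ij}|\le\mu$. Therefore,
$$
W_{ij}=\chi(u_i+u_j)\ \ (i\neq j),\qquad\text{where }\chi(t)=\max\{-\mu,\min\{\mu,t\}\}.
$$
Let $k$ be an index with the smallest $u_k$, and put $c_i=\chi(u_i+u_k)$ for all $i$, including $i=k$. Since $\chi$ is non-decreasing,
$$
W_{ij}\ge\max\{c_i,c_j\}\qquad(i\ne j).\tag{13}
$$
Moreover, $c_i=W_{ki}$ for $i\ne k$, so the $k$th equation in (12) gives
$$
\sum_ic_ix_i=x_k+c_kx_k\ge(1-\mu)x_k.\tag{14}
$$

*Step 2: Positivity.* Let $\mathbf G=\mathbf I-\mathbf W$ and $\mathbf v\in\mathbb R^n$, and write $v_i=x_if_i$. By (12),
$$
\mathbf v^T\mathbf G\mathbf v=\sum_{i<j}W_{ij}x_ix_j(f_i-f_j)^2.\tag{15}
$$
This expression is unchanged when a constant is added to all $f_i$. We may thus assume $\sum_ix_if_i=0$. Put $V=\sum_ix_if_i^2$, which vanishes only if $\mathbf v$ is a multiple of $\mathbf x$.

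For an index set $\mathcal U$, let $Q(\mathcal U)$ be the sum of $x_ix_j(f_i-f_j)^2$ over all pairs $i<j$ with at least one index in $\mathcal U$. The sum over all pairs equals $\ell V$, where $\ell=\|\mathbf x\|_1$. Subtracting the pairs inside the complement $\mathcal U^c$ yields
$$
Q(\mathcal U)=\ell V-\|\mathbf x_{\mathcal U^c}\|_1\sum_{i\in\mathcal U^c}x_if_i^2+\Big(\sum_{i\in\mathcal U^c}x_if_i\Big)^2\ \ge\ \|\mathbf x_{\mathcal U}\|_1V.\tag{16}
$$
Let $\mathcal U_\tau=\{i:c_i>\tau\}$. Then $\mu+\max\{c_i,c_j\}$ is the length of the set of $\tau\in[-\mu,\mu]$ for which $\{i,j\}$ meets $\mathcal U_\tau$. Combining this with (13)–(16), we obtain
$$
\begin{aligned}
\mathbf v^T\mathbf G\mathbf v&\ge-\mu\ell V+\int_{-\mu}^{\mu}Q(\mathcal U_\tau)\,d\tau\\
&\ge V\Big(-\mu\ell+\int_{-\mu}^{\mu}\|\mathbf x_{\mathcal U_\tau}\|_1\,d\tau\Big)
=V\sum_ic_ix_i\ \ge\ (1-\mu)x_kV .
\end{aligned}\tag{17}
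$$

*Step 3: Factorization.* By (17), $\mathbf G$ is positive semidefinite. Hence, $\mathbf G=\mathbf A^T\mathbf A$ for a real matrix $\mathbf A$ with $\operatorname{rank}(\mathbf G)$ rows. This matrix is a $\mu$-dictionary, and $\mathbf G\mathbf x=\mathbf 0$ implies $\mathbf A\mathbf x=\mathbf 0$. If $\mu<1$, then (17) also shows that the kernel of $\mathbf G$ is the span of $\mathbf x$, so that $\operatorname{rank}(\mathbf G)=n-1$. ∎

### B. Proof of Corollary 4

The constant in (4) is the reciprocal of $2(\sqrt2-1)$. Thus, (3) and (4) give $\kappa(\mathbf x)\ge D$, and Theorem 3 applies.

Now let $0<C<(1+\sqrt2)/2$. By Theorem 2, there is a signal with $2\le\kappa(\mathbf x)<\delta(\mathbf x)/C$. For $D=\delta(\mathbf x)/C$, this signal has $\delta(\mathbf x)=C(1+1/\mu)$ and is not $\mu$-realizable.

Finally, a signal with $\delta(\mathbf x)\ge2$ is $\mu$-realizable for $D=\kappa(\mathbf x)$. This forces $d(\mathbf x)\ge\kappa(\mathbf x)$. ∎

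### C. Proof of Lemma 5

(a) A non-zero signal $\mathbf v$ is $\mu$-realizable exactly when there are vectors $\mathbf b_i$ with
$$
\sum_i\mathbf b_i=\mathbf 0,\qquad\|\mathbf b_i\|_2=|v_i|,\qquad|\mathbf b_i^H\mathbf b_j|\le\mu|v_i||v_j|\quad(i\ne j).
$$
Suppose that $|w_i|^2=\sum_\pi\lambda_\pi|v_{\pi(i)}|^2$, with non-negative weights $\lambda_\pi$ on the permutations $\pi$. Let $\tilde{\mathbf b}_i$ be the concatenation of the vectors $\sqrt{\lambda_\pi}\,\mathbf b_{\pi(i)}$ over all $\pi$. Then $\sum_i\tilde{\mathbf b}_i=\mathbf 0$ and $\|\tilde{\mathbf b}_i\|_2=|w_i|$. For $i\ne j$, the Cauchy–Schwarz inequality gives
$$
|\tilde{\mathbf b}_i^H\tilde{\mathbf b}_j|\le\mu\sum_\pi\lambda_\pi|v_{\pi(i)}||v_{\pi(j)}|\le\mu|w_i||w_j|.
$$

(b) We may assume $w>0$. Let $\mathcal S,\mathcal T$ be disjoint sets of indices of $\mathbf v$, and let $\ell,p,q$ refer to $\mathbf v$. By Theorem 3 and Lemma 1, we have $\Phi_D(\mathcal S,\mathcal T)\le0$ and $Dw\le D\|\mathbf v\|_\infty\le\ell$. Appending $w$ changes $\Phi_D$ by
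$$
\begin{cases}
-w(p+q)&\text{if the new index joins neither set,}\\
-w\big((D-1)w+\ell+q-p\big)&\text{if it joins }\mathcal T,\\
w\big((D-1)w-\ell-p+q\big)&\text{if it joins }\mathcal S.
\end{cases}
$$
The first two changes are non-positive. If $q\le p+w$, the third is at most $w(Dw-\ell)\le0$.

In the remaining case, the new index joins $\mathcal S$ and $q>p+w$. The enlarged set then carries less than half of the $\ell_1$-norm of $[\mathbf v;w]$. Since $\delta([\mathbf v;w])\ge\delta(\mathbf v)\ge D$, inequality (10) applies to the new signal.

Hence, $\Phi_D\le0$ for all pairs of disjoint index sets of $[\mathbf v;w]$. Lemma 1 and Theorem 3 finish the proof. ∎

### D. Proof of Proposition 6

We may assume that $\mathbf x$ is non-negative and, by Theorem 3, that it is annihilated by a real $\mu$-dictionary $\mathbf A$. Put $\eta=\varepsilon/4$. The Johnson–Lindenstrauss lemma [15], in its inner-product form, provides a linear map into dimension $O(\eta^{-2}\log N)$ such that the images $\tilde{\mathbf a}_i$ of the $N$ unit vectors $\mathbf a_i$ satisfy
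$$
|\tilde{\mathbf a}_i^T\tilde{\mathbf a}_j-\mathbf a_i^T\mathbf a_j|\le\eta\qquad\text{for all }i,j.
$$
By linearity, $\sum_ix_i\tilde{\mathbf a}_i=\mathbf 0$. It remains to restore the unit norms without changing $\mathbf x$.

Let $d_i=1+2\eta-\|\tilde{\mathbf a}_i\|_2^2\in[\eta,3\eta]$. Since $\delta(\mathbf x)\ge D\ge3$, every $i$ satisfies
$$
\sum_{j\ne i}x_j\sqrt{d_j}\ge2\sqrt\eta\,x_i\ge x_i\sqrt{d_i}.
$$
The numbers $x_i\sqrt{d_i}$ are therefore the side lengths of a closed, possibly degenerate, planar polygon. That is, there are unit vectors $\mathbf g_i\in\mathbb R^2$ with $\sum_ix_i\sqrt{d_i}\,\mathbf g_i=\mathbf 0$.

The columns $(1+2\eta)^{-1/2}[\tilde{\mathbf a}_i;\sqrt{d_i}\,\mathbf g_i]$ have unit norm and form a dictionary that annihilates $\mathbf x$. Their pairwise inner products have magnitude at most $\mu+\eta+3\eta=\mu+\varepsilon$. ∎

## Appendix C: Proofs of the Uniqueness Results

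### A. Preliminaries

Fix an admissible $k$, and let $\mathbf z$ be $\mathbf x^{(k)}$ rescaled to $\|\mathbf z\|_\infty=1$. Write $\gamma=\|\mathbf z\|_2^2$, $\delta=\|\mathbf z\|_1$, and $\mathbf v_h=[\mathbf z;h\mathbf 1_r]$. The rescaling does not change the supremum in (5). We have
$$
\kappa(\mathbf v_h)\le\delta(\mathbf v_h)=\frac{\delta+rh}{\max\{1,h\}}\le r+\delta.\tag{18}
$$

Next, let $m=r+\lfloor\gamma\rfloor\ge2$. The $m$ unit vertices of a centered regular simplex sum to zero and have pairwise inner products $-1/(m-1)$. Hence, $\mathbf 1_m$ is $\frac1{m-1}$-realizable.

The squared entries of $\mathbf v_1/\|\mathbf v_1\|_2$ sum to one and are at most $1/(r+\gamma)\le1/m$. Every such vector is a convex combination of vectors with $m$ entries equal to $1/m$ and all other entries zero. Lemma 5(a) and Theorem 3 now give
$$
\kappa(\mathbf v_1)\ge r+\lfloor\gamma\rfloor\ge r+1.\tag{19}
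$$

Finally, the supremum in (5) is attained. By (19), there is a maximizing sequence $h_j$ with $\kappa(\mathbf v_{h_j})\ge r+1\geq 2$. This sequence is bounded, because $\delta(\mathbf v_h)\to r$ as $h\to\infty$. Theorem 3 provides matrices $\mathbf W_j$ that satisfy condition 2 for $\mathbf v_{h_j}$ with $\mu_j=1/(\kappa(\mathbf v_{h_j})-1)$. Along a subsequence, $h_j\to h$ and $\mathbf W_j\to\mathbf W$. The limit satisfies condition 2 for $\mathbf v_h$ with $\mu=\lim_j\mu_j$, so $h$ is a maximizer.

### B. Proof of Theorem 7

Index the support of $\mathbf x$ by $1,\dots,s$, in order of non-increasing magnitude.

Suppose first that $D\le\theta_r(\mathbf x)$. Since the supremum is attained, Theorem 3 shows that $[\mathbf x^{(k)};h\mathbf 1_r]$ is $\mu$-realizable for some $k$ and $h$. Pad $\mathbf x$ with zeros to length at least $s+r-k$, and let
$$
\mathcal U=\{1,\dots,k\}\cup\{s+1,\dots,s+r-k\},
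$$
which has $r$ elements. Define $v_i=x_i$ for $k<i\le s$, $v_i=h$ for $i\in\mathcal U$, and $v_i=0$ otherwise. Then $\mathbf v\ne\mathbf 0$, and some $\mu$-dictionary $\mathbf A$ annihilates $\mathbf v$. The signal $\mathbf x'=\mathbf x-\mathbf v$ differs from $\mathbf x$, is supported on $\mathcal U$, and satisfies $\mathbf A\mathbf x'=\mathbf A\mathbf x$. Hence, $\mathbf x$ is not $(\mu,r)$-identifiable.

Conversely, suppose that $\mathbf A\mathbf x'=\mathbf A\mathbf x$ for a $\mu$-dictionary $\mathbf A$ and some $\mathbf x'\ne\mathbf x$ with $\|\mathbf x'\|_0\le r$. Then $\mathbf v=\mathbf x-\mathbf x'$ is $\mu$-realizable. After appending zeros if necessary, choose a set $\mathcal U$ of exactly $r$ indices that contains the support of $\mathbf x'$. Put $\mathcal K=\{1,\dots,s\}\setminus\mathcal U$. The signal $\mathbf v$ agrees with $\mathbf x$ on $\mathcal K$ and vanishes outside $\mathcal K\cup\mathcal U$.

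If $\mathcal K=\varnothing$, then $D\le\delta(\mathbf v)\le r<\theta_r(\mathbf x)$ by (19).

Otherwise, let $k+1$ be the smallest element of $\mathcal K$. Then $\{1,\dots,k\}\subseteq\mathcal U$, so $k\le\min\{r,s-1\}$. Apply Lemma 5(a) with the uniform average over all permutations of $\mathcal U$. This shows that $[\mathbf x_{\mathcal K};h\mathbf 1_r]$ is $\mu$-realizable for $h=\|\mathbf v_{\mathcal U}\|_2/\sqrt r$. The entries of $\mathbf x^{(k)}$ that are missing from $\mathbf x_{\mathcal K}$ have magnitude at most $|x_{k+1}|$, so Lemma 5(b) lets us append them one by one. Thus, $[\mathbf x^{(k)};h\mathbf 1_r]$ is $\mu$-realizable, and Theorem 3 gives $D\le\theta_r(\mathbf x)$. ∎

### C. Proof of Theorem 8

The bounds $\lfloor\gamma_r\rfloor\le\theta_r(\mathbf x)-r\le\delta_r$ follow from (18) and (19). We keep the notation of Appendix C-A.

*Second upper bound.* Choose $k$ and $h$ that attain (5). Put $D=\theta_r(\mathbf x)=\kappa(\mathbf v_h)$ and $e=D-r$. By (18) and (19), we have $1\le e\le\delta$ and $rh\ge D-\delta$.

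Apply Lemma 1 to $\mathbf v_h$, with the flat block as $\mathcal S$ and the block $\mathbf z$ as $\mathcal T$. This gives
$$
Drh^2-(D-2)\gamma\le r^2h^2+\delta^2,
$$
and hence $e\,rh^2\le D\gamma+\delta^2$. On the other hand,
$$
rh^2\ge\frac{(rh)^2}{D}\ge2rh-D\ge D-2\delta.
$$
Combining the two inequalities yields
$$
e\le\gamma+\frac{\delta^2+2e\delta}{D}\le\gamma_r+\frac{3\delta_r^2}{r}.
$$

*Second lower bound.* Choose $k$ with $\gamma=\gamma_r$, and put
$$
e=\frac{r\gamma}{r+\gamma-1}\in[1,\gamma],\qquad\mu=\frac1{r+e-1},\qquad h^2=\frac{\gamma}{r\mu e}.
$$
Define a symmetric matrix $\mathbf W$ with zero diagonal as follows. Its entries are $0$ within the block $\mathbf z$ and $\mu$ between distinct indices of the flat block. The entry between the $i$th index of $\mathbf z$ and any index of the flat block is $z_i/(rh)$.

The entry of $\mathbf W\mathbf v_h$ at the $i$th index of $\mathbf z$ is $z_i$. Its entries on the flat block are
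$$
\mu(r-1)h+\frac{\gamma}{rh}=\mu(r-1+e)h=h.
$$
Thus, $\mathbf W\mathbf v_h=\mathbf v_h$. All entries of $\mathbf W$ lie in $[0,\mu]$, because $z_i\le1$ and
$$
(\mu rh)^2=\frac{r\gamma}{e(r+e-1)}=\frac{r+\gamma-1}{r+e-1}\ge1.
$$
Theorem 3 gives $\theta_r(\mathbf x)\ge\kappa(\mathbf v_h)\ge r+e$, which completes the proof of (6). The last claim follows from $\gamma_r-e\le\gamma_r^2/r\le\delta_r^2/r$. ∎
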